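\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{question}[theorem]{Question}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algo}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\statunif}{\alpha_{\texttt{r}}^{\mathrm{STAT}}}
\newcommand{\statpartite}{\alpha_{\texttt{r-bal}}^{\mathrm{STAT}}}
\newcommand{\compunif}{\alpha_{\texttt{r}}^{\mathrm{COMP}}}
\newcommand{\comppartite}{\alpha_{\texttt{r-bal}}^{\mathrm{COMP}}}
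\newcommand{\Kiz}{K{\i}z{\i}lda\u{g}}

\title{A Short Proof of the Online Phase Transition for Independent Sets in Dense Random Hypergraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dhawan, Dinh, \Kiz, Maitra, and \c{S}ahin determined how large an independent set an online algorithm can find in a random $r$-uniform hypergraph, for fixed $r$ and constant edge probability. They did the same for $\gamma$-balanced independent sets in a random $r$-partite hypergraph, for a fixed vector $\gamma$ of proportions. Their lower bounds rest on an overlap gap property for many correlated hypergraphs.

We give a short, self-contained proof of these results, including the bounds on the success probability and the size of the optimum. One union bound, applied to a single run of the algorithm, gives both achievability and impossibility in both models. The balanced lower bound, which is the longest part of the original proof, reduces to a deterministic observation about the last part to reach a quota. The original theorems and algorithms are unchanged. The idea of dispensing with correlated instances is due to Dhawan, \Kiz, Maitra, Mao, and Wee, who used it for induced matchings in random graphs.
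\end{abstract}

\tableofcontents

\section{Introduction}

This paper concerns large independent sets in two random $r$-uniform hypergraphs. In $H_r(n,p)$, every $r$-subset of an $n$-element set is an edge independently with probability $p$. In $H(r,n,p)$ there are $r$ parts of size $n$, and only the $r$-sets that meet every part can be edges. A whole part is then independent, so one asks for a \emph{$\gamma$-balanced} independent set, which is split among the parts in given proportions $\gamma_1,\dots,\gamma_r$. Throughout, $r\ge2$, $p\in(0,1)$, and $\gamma$ are fixed, and $n\to\infty$. The algorithms we consider are \emph{online}: they expose one vertex at a time, see the edges it forms with earlier vertices, and accept or reject it at once.

The prototype is the random graph $G(n,\frac12)$. With high probability (whp), its independence number is about $2\log_2 n$~\cite{BE,GM}, while the greedy algorithm stops near $\log_2 n$~\cite{GM}. Karp~\cite{Karp} asked whether a polynomial-time algorithm can beat greedy by a constant factor. Gamarnik, \Kiz, and Warnke~\cite{GKW} showed that no online algorithm can, and Dhawan, \Kiz, and Maitra~\cite{DKM} proved a balanced bipartite analogue. Dhawan, Dinh, \Kiz, Maitra, and \c{S}ahin~\cite{DDKMS} then located the online threshold in both hypergraph models. Our purpose is to give a simpler proof of their results.

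\subsection{Comparison between Overlap Arguments and Direct Bounds}\label{sec:compare}

The lower bounds in~\cite{DDKMS} use the overlap gap property (OGP). The algorithm is made deterministic and is stopped slightly \emph{below} the threshold. It is then continued on $m=\Theta(\epsilon^{-2})$ resampled hypergraphs. Jensen's inequality bounds from below the probability that all $m$ runs succeed, and a count of $m$-tuples of independent sets bounds it from above. In the balanced problem this count ranges over output sizes, permutations of the parts, and the shape of the common portion. It also requires the statistical threshold and the maximization of a multilinear function. The proof given here needs none of these steps.

The closest earlier argument is that of Dhawan, \Kiz, Maitra, Mao, and Wee~\cite{DKMMW} for induced matchings in $G(n,p)$. They showed that correlated copies can be avoided by stopping the algorithm slightly \emph{above} the threshold, conditioning on its history, and taking a first moment over the possible extensions. They analyze their greedy algorithm by a separate argument about maximal solutions. We share their idea of working with one instance and cutting above the threshold. Our lower bound for $H_r(n,p)$ should be regarded as a round-by-round version of their argument.

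\paragraph{Extension to Multipartite Models}
Our main contribution is the treatment of balance. In $H(r,n,p)$ the size of the current set does not determine how hard it is to extend. An algorithm may fill $r-1$ parts without any risk, and it may decide during the run which part receives which proportion. We show that one can ignore everything except the final vertices accepted from a single part. This part is identified after the run has ended, so no conditioning at a stopping time is needed. In addition, the inequality that proves the lower bounds also analyzes the algorithms, and a single second moment computation, with no case distinctions, serves both models.

\subsection{Summary of Main Results}

Order the proportions so that $\gamma_1\le\dots\le\gamma_r$, and put $b\coloneqq 1/(1-p)$ and $L\coloneqq\log_b n$. The thresholds found in~\cite{DDKMS} are
\begin{align}
\statunif&\coloneqq(r!\,L)^{\frac1{r-1}},
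&\compunif&\coloneqq\bigl((r-1)!\,L\bigr)^{\frac1{r-1}},\label{eq:unif}\\
\statpartite&\coloneqq\Bigl(\frac{L}{\gamma_1\cdots\gamma_r}\Bigr)^{\frac1{r-1}},
&\comppartite&\coloneqq\Bigl(\frac{L}{\gamma_1\cdots\gamma_{r-1}}\Bigr)^{\frac1{r-1}}.\label{eq:part}
\end{align}
In the next three statements, a \emph{solution} is an independent set of $H_r(n,p)$ or a $\gamma$-balanced independent set of $H(r,n,p)$. We write $\alpha^{\mathrm{STAT}}$ and $\alpha^{\mathrm{COMP}}$ for the thresholds of the model in question. The parameters $r,p,\gamma$ and $\epsilon>0$ are fixed, and $n$ is large.

\begin{theorem}[Informal version of Theorems~\ref{thm:stat-u} and~\ref{thm:stat-p}]
Whp, the maximum size of a solution is $(1+o(1))\alpha^{\mathrm{STAT}}$.
\end{theorem}

\begin{theorem}[Informal version of Theorems~\ref{thm:alg-u} and~\ref{thm:alg-p}]
Some online algorithm returns a solution of size at least $(1-\epsilon)\alpha^{\mathrm{COMP}}$ whp.
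\end{theorem}

\begin{theorem}[Informal version of Theorems~\ref{thm:hard-u} and~\ref{thm:hard-p}]
Every online algorithm returns a solution of size at least $(1+\epsilon)\alpha^{\mathrm{COMP}}$ with probability at most $r^2n^{-\epsilon^2\alpha^{\mathrm{COMP}}/8}$.
\end{theorem}

\subsection{Proof Overview}

The \emph{cost} of an arriving vertex is the number of potential edges that it forms with the vertices accepted so far. None of these has been seen yet, so a vertex of cost $d$ can be accepted with probability exactly $b^{-d}$. This equals $1/n$ when $d=L$, which explains the phase transition. A union bound shows that few vertices of cost above $(1+\epsilon)L$ are ever accepted. The same bound shows that $n$ vertices of cost below $(1-\epsilon)L$ are very unlikely to be almost all blocked.

What remains is to compute costs. In $H_r(n,p)$ the cost passes $L$ when the current set has size about $\compunif$. In $H(r,n,p)$ the cost of a vertex is the product of the numbers of accepted vertices in the \emph{other} parts. Suppose that the output is balanced and has size at least $(1+\epsilon)\comppartite$. Give each part a quota, namely its share of $(1+\epsilon/2)\comppartite$. When the last part reaches its quota, all the other parts are already large, and that part still needs $\Omega(\comppartite)$ vertices. Each of these costs at least $(1+\Omega(1))L$.

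For the statistical thresholds we use the second moment method. The only structural fact needed is that a subset of a candidate solution has no more potential edges per vertex than the candidate itself.

\subsection{Summary and Open Problems}

We recover the gaps $r^{1/(r-1)}$ and $\gamma_r^{-1/(r-1)}$ between the optimum and the online threshold, without using any result of the papers cited above.

\paragraph{Future Queries}
It is conjectured in~\cite[Conjecture~1.11]{DDKMS} that an algorithm can pass the online threshold if it may inspect in advance $O(L^{r/(r-1)})$ of the potential edges inside its output. As a by-product of our proof, Section~\ref{sec:future} shows that a sufficiently small multiple of $L^{r/(r-1)}$, depending on $\epsilon$, is not enough to gain a factor $1+\epsilon$. We do not determine the best constant.

\begin{question}
Suppose that $1<1+\epsilon<\alpha^{\mathrm{STAT}}/\alpha^{\mathrm{COMP}}$. For which $c$ does a budget of $cL^{r/(r-1)}$ suffice to reach size $(1+\epsilon)\alpha^{\mathrm{COMP}}$ whp?
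\end{question}

\section{Main Results}

We use the setting of~\cite{DDKMS}. Theorems~\ref{thm:stat-u}--\ref{thm:hard-p} correspond to Theorems~2.5--2.10 of that paper.

\begin{definition}[The two models]
The hypergraph $H_r(n,p)$ has vertex set $V=[n]$, and all $r$-subsets of $V$ are \emph{admissible}. The hypergraph $H(r,n,p)$ has vertex set $V=V_1\sqcup\dots\sqcup V_r$ with $|V_i|=n$, and an $r$-set is \emph{admissible} if it has one vertex in each part. In both models, the admissible sets are edges independently with probability $p$. A set of vertices is \emph{independent} if it contains no edge.
\end{definition}

\begin{definition}[Balanced sets]
Let $0<\gamma_1\le\dots\le\gamma_r$ be rationals with sum $1$. A set $I$ of vertices of $H(r,n,p)$ is \emph{$\gamma$-balanced} if there is a permutation $\sigma$ of $[r]$ with $|I\cap V_{\sigma(i)}|=\gamma_i|I|$ for all $i$. A positive integer $k$ is \emph{feasible} if every $\gamma_ik$ is an integer. The feasible integers are the positive multiples of a constant.
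\end{definition}

\begin{definition}[Online algorithms]\label{def:online}
An online algorithm has a random seed that is independent of the hypergraph, and starts with $I_0=\emptyset$. In round $t=1,\dots,|V|$ it does the following.
\begin{enumerate}
\item It selects an unexposed vertex $v_t$, and learns the status of every admissible set that consists of $v_t$ and $r-1$ previously exposed vertices.
\item It either \emph{accepts} $v_t$ and sets $I_t=I_{t-1}\cup\{v_t\}$, or sets $I_t=I_{t-1}$. We call $v_t$ \emph{blocked} if $I_{t-1}\cup\{v_t\}$ is not independent. A blocked vertex may not be accepted.
\end{enumerate}
Each choice is a function of the seed and of everything revealed so far. The output is $I=I_{|V|}$.
\end{definition}

\begin{definition}
An online algorithm \emph{$(k,\delta)$-optimizes} the independent set problem in $H_r(n,p)$ if $\P[|I|\ge k]\ge\delta$. It \emph{$(k,\delta)$-optimizes} the $\gamma$-balanced problem in $H(r,n,p)$ if $\P[I\text{ is $\gamma$-balanced and }|I|\ge k]\ge\delta$.
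\end{definition}

Thus an unbalanced output counts as a failure. Probabilities are over both the hypergraph and the seed, and running time is unrestricted.

\subsection{Independent Sets in \texorpdfstring{$H_r(n,p)$}{Hr(n,p)}}

Fix $r\ge2$ and $p\in(0,1)$, and recall~\eqref{eq:unif}.

\begin{theorem}\label{thm:stat-u}
Fix $\epsilon>0$, and let $k=k(n)$ be a positive integer. The probability that $H_r(n,p)$ has an independent set of size $k$ tends to $0$ if $k\ge(1+\epsilon)\statunif$, and to $1$ if $k\le(1-\epsilon)\statunif$.
\end{theorem}

\begin{theorem}\label{thm:alg-u}
Fix $\epsilon\in(0,1)$. With any rule for selecting vertices that Definition~\ref{def:online} allows, the greedy algorithm $(k,\delta)$-optimizes the independent set problem in $H_r(n,p)$ for
\[k=(1-\epsilon)\compunif\qquad\text{and}\qquad\delta=1-\exp(-\Omega(n^\epsilon)).\]
\end{theorem}

\begin{theorem}\label{thm:hard-u}
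Fix $\epsilon>0$. For $n$ sufficiently large, the output $I$ of every online algorithm on $H_r(n,p)$ satisfies
\[\P\bigl[|I|\ge(1+\epsilon)\compunif\bigr]\le n^{-\epsilon^2\compunif/8}.\]
\end{theorem}

These are proved in Section~\ref{sec:unif}.

\subsection{Balanced Independent Sets in \texorpdfstring{$H(r,n,p)$}{H(r,n,p)}}

Now fix $\gamma$ as well, and recall~\eqref{eq:part}.

\begin{theorem}\label{thm:stat-p}
Fix $\epsilon>0$, and let $k=k(n)$ be feasible. The probability that $H(r,n,p)$ has a $\gamma$-balanced independent set of size $k$ tends to $0$ if $k\ge(1+\epsilon)\statpartite$, and to $1$ if $k\le(1-\epsilon)\statpartite$.
\end{theorem}

A solution contains solutions of all smaller (feasible) sizes, so Theorems~\ref{thm:stat-u} and~\ref{thm:stat-p} determine the optimum up to a factor $1+o(1)$.

\begin{theorem}\label{thm:alg-p}
Fix $\epsilon\in(0,1)$. With any rule for selecting vertices that Definition~\ref{def:online} allows, Algorithm~\ref{alg:staged} $(k,\delta)$-optimizes the $\gamma$-balanced problem in $H(r,n,p)$ for
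\[k=(1-\epsilon)\comppartite\qquad\text{and}\qquad\delta=1-\exp(-\Omega(n^\epsilon)).\]
\end{theorem}

\begin{theorem}\label{thm:hard-p}
For all $\epsilon>0$ and $n\ge2$, the output $I$ of every online algorithm on $H(r,n,p)$ satisfies
\[\P\bigl[I\text{ is $\gamma$-balanced and }|I|\ge(1+\epsilon)\comppartite\bigr]\le r^2\,n^{-\epsilon^2\comppartite/8}.\]
\end{theorem}

These are proved in Section~\ref{sec:part}.

\begin{remark}
Both computational thresholds are at least $L^{1/(r-1)}$, and $n=b^L$. So for large $n$, Theorems~\ref{thm:hard-u} and~\ref{thm:hard-p} show that no online algorithm $((1+\epsilon)\alpha^{\mathrm{COMP}},\delta)$-optimizes either problem with
\[\delta=\exp\Bigl(-\frac{\ln b}{9}\,\epsilon^2(\log_b n)^{r/(r-1)}\Bigr).\]
This is the form stated in~\cite{DDKMS}. The failure probabilities stated there for the two algorithms are $\exp(-n^{\Theta(\epsilon)})$ and $\exp(-\Omega(n^{\epsilon/(r-1)}))$, and these follow from Theorems~\ref{thm:alg-u} and~\ref{thm:alg-p}. For $\epsilon\ge1$, achievability is trivial.
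\end{remark}

\section{Further Background}

\subsection{Independent Sets in Random Graphs and Hypergraphs}

The moment method for the independence number, and the analysis of greedy through its acceptance probabilities, are classical~\cite{BE,GM}. The density hypothesis in Lemma~\ref{lem:moment} below is the one that Erd\H{o}s and R\'enyi~\cite{ER} used for small subgraphs. Lemma~\ref{lem:mark} is an adaptive form of the standard estimate $\P[\mathrm{Bin}(n,q)\ge\ell]\le\binom n\ell q^\ell$. Algorithmic thresholds for balanced independent sets in the sparse regime were obtained by Perkins and Wang~\cite{PW} for bipartite graphs and by Dhawan and Wang~\cite{DW} for hypergraphs. The staged algorithm of Section~\ref{sec:alg-p}, and the bound~\eqref{eq:stage} on its costs, come from~\cite{DDKMS}, which extends the two-stage algorithm of~\cite{DKM}.

\subsection{OGP and Online Algorithms}

Gamarnik and Sudan~\cite{GS} introduced overlap arguments in order to rule out local algorithms. Sharp thresholds for local and low-degree algorithms in sparse graphs followed in~\cite{RV,Wein}. The online version for random graphs was developed in~\cite{GKW} and applied in~\cite{DKM,DDKMS,GRS}; the direct alternative of~\cite{DKMMW} was described in Section~\ref{sec:compare}. Quotas for the parts, and the last part to reach its quota, already occur in the stopping time of~\cite{DDKMS}. There the quotas lie below the threshold, and the last part supplies one constraint in a count of $m$-tuples. With the quotas above the threshold, that part alone gives the lower bound.

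\section{Two Estimates Common to Both Models}\label{sec:tools}

For a set $S$ of vertices, let $e(S)$ be the number of admissible sets contained in $S$. Thus $e(S)=\binom{|S|}{r}$ in $H_r(n,p)$ and $e(S)=\prod_i|S\cap V_i|$ in $H(r,n,p)$. In both models, $S$ is independent with probability $b^{-e(S)}$.

\subsection{A Second Moment Bound}

\begin{lemma}\label{lem:moment}
Let $\cS$ be a nonempty family of $k$-sets with $e(S)=\rho k$ for all $S\in\cS$, and let $S'$ be a uniformly random member of $\cS$. Suppose that whenever $T\subseteq S\in\cS$,
\[e(T)\le\rho|T|\qquad\text{and}\qquad\P[T\subseteq S']\le(k/n)^{|T|}.\]
Then some member of $\cS$ is independent with probability at least $1-k^2b^\rho/n$.
\end{lemma}

\begin{proof}
Let $Z$ count the independent members of $\cS$. Two members $S,S'$ are both independent with probability $b^{-2\rho k+e(S\cap S')}$. Summing over the possible values $T$ of the intersection,
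\[
\frac{\E[Z^2]}{\E[Z]^2}
=\frac1{|\cS|}\sum_{S\in\cS}\sum_{T\subseteq S}b^{e(T)}\,\P[S\cap S'=T]
\le\sum_{j=0}^k\binom kj\Bigl(\frac{kb^\rho}{n}\Bigr)^j
\le\exp\Bigl(\frac{k^2b^\rho}{n}\Bigr).
\]
By the Cauchy--Schwarz inequality, $\P[Z>0]\ge\E[Z]^2/\E[Z^2]\ge1-k^2b^\rho/n$.
\end{proof}

\subsection{A Union Bound along the Run}

Fix an online algorithm. Let $\F_t$ be the information available just after $v_t$ is selected, that is, the seed and everything revealed in earlier rounds. The \emph{cost} $d(v_t)$ is the number of admissible sets that consist of $v_t$ and $r-1$ vertices of $I_{t-1}$:
\[
d(v_t)=\binom{|I_{t-1}|}{r-1}\ \text{ in }H_r(n,p),
\qquad
d(v_t)=\prod_{h\ne j}|I_{t-1}\cap V_h|\ \text{ in }H(r,n,p)\text{ if }v_t\in V_j.
\]
These sets are determined by $\F_t$. They all contain $v_t$, so none has been revealed, and given $\F_t$ they are still edges independently with probability $p$. Hence
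\begin{equation}\label{eq:round}
\P[v_t\text{ is not blocked}\mid\F_t]=b^{-d(v_t)}.
\end{equation}

\begin{lemma}\label{lem:mark}
Suppose that at the end of each round $t$ the vertex $v_t$ is marked or not, according to the information then available, and that always $\P[v_t\text{ is marked}\mid\F_t]\le q$. Then for a fixed set $U$ of $n$ vertices and an integer $\ell\ge1$,
\[\P[\text{at least $\ell$ vertices of $U$ are marked}]\le\binom n\ell q^\ell.\]
\end{lemma}

\begin{proof}
Fix an $\ell$-set $W\subseteq U$. Let $B_i$ be the event that the first $i$ vertices of $W$ to be exposed are all marked. For $1\le i\le\ell$, the events $B_{i-1}\cap\{v_t\text{ is the $i$th exposed vertex of }W\}$ partition $B_{i-1}$ as $t$ varies, and the $t$th of them is determined by $\F_t$. Therefore $\P[B_i]\le q\,\P[B_{i-1}]$, and so $\P[B_\ell]\le q^\ell$. Now sum over $W$.
\end{proof}

Two choices of marking give the two sides of the phase transition.

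\begin{corollary}\label{cor:main}
Let $U$ be a fixed set of $n$ vertices. The following hold for every online algorithm.
\begin{enumerate}[label=(\alph*)]
\item\label{it:high} For real $\theta,\ell>0$, the probability that at least $\ell$ vertices of $U$ are accepted and have cost at least $(1+\theta)L$ is at most $n^{-\theta\ell}$.
\item\label{it:low} Fix $\epsilon\in(0,1)$. Let $k=O(\log n)$ be a positive integer, and let $0\le D\le(1-\epsilon)L+O(1)$. The probability that at least $n-k$ vertices of $U$ are blocked and have cost at most $D$ is at most $\exp(-\Omega(n^\epsilon))$.
\end{enumerate}
\end{corollary}

\begin{proof}
In each case, mark the vertices described and use~\eqref{eq:round}. In~\ref{it:high} we may take $q=n^{-1-\theta}$, so the probability is at most $(nq)^{\lceil\ell\rceil}\le n^{-\theta\ell}$. In~\ref{it:low} we may take $q=1-b^{-D}$, so it is at most
\[\binom{n}{n-k}q^{n-k}\le n^k\exp\bigl(-(n-k)b^{-D}\bigr)\le\exp\bigl(O(\log^2n)-\Omega(n^\epsilon)\bigr).\qedhere\]
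\end{proof}

\section{Independent Sets in \texorpdfstring{$H_r(n,p)$}{Hr(n,p)}}\label{sec:unif}

In this section we prove Theorems~\ref{thm:stat-u}, \ref{thm:alg-u}, and~\ref{thm:hard-u}, in that order. Write $\alpha=\compunif$.

\subsection{Statistical Threshold}

Let $\cS$ be the family of all $k$-sets, so that $\rho=\binom kr/k=\binom{k-1}{r-1}/r$. This is at most $k^{r-1}/r!=(k/\statunif)^{r-1}L$, and is asymptotic to that bound as $k\to\infty$.

If $k\ge(1+\epsilon)\statunif$, then $\rho\ge(1+\epsilon/2)L$ for large $n$. The expected number of independent $k$-sets is then at most $n^kb^{-\rho k}\le n^{-\epsilon k/2}\to0$.

If $k\le(1-\epsilon)\statunif$, then $\rho\le(1-\epsilon)L$. Since $\binom jr/j$ is nondecreasing in $j$, every set $T$ of at most $k$ vertices has $e(T)\le\rho|T|$. Also $\P[T\subseteq S']=\prod_{0\le i<|T|}\frac{k-i}{n-i}\le(k/n)^{|T|}$. By Lemma~\ref{lem:moment}, an independent $k$-set exists with probability at least $1-k^2n^{-\epsilon}\to1$.\qed

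\subsection{Achievability Result}

The greedy algorithm accepts every vertex that is not blocked. Suppose that its output has fewer than $(1-\epsilon)\alpha$ vertices. Then at least $n-\lceil\alpha\rceil$ vertices were blocked, and every vertex had cost at most
\[\frac{((1-\epsilon)\alpha)^{r-1}}{(r-1)!}=(1-\epsilon)^{r-1}L\le(1-\epsilon)L.\]
By Corollary~\ref{cor:main}\ref{it:low}, this has probability at most $\exp(-\Omega(n^\epsilon))$.\qed

\subsection{Impossibility for Online Algorithms}\label{sec:hard-u}

If $j\ge(1+\epsilon/2)\alpha+r$, then the $j$th accepted vertex has cost
\[\binom{j-1}{r-1}\ge\frac{(j-r)^{r-1}}{(r-1)!}\ge(1+\epsilon/2)^{r-1}L\ge(1+\epsilon/2)L.\]
If $|I|\ge(1+\epsilon)\alpha$, then there are at least $\epsilon\alpha/2-r$ such vertices, and this is at least $\epsilon\alpha/4$ for large $n$. By Corollary~\ref{cor:main}\ref{it:high} with $\theta=\epsilon/2$ and $\ell=\epsilon\alpha/4$, this has probability at most $n^{-\epsilon^2\alpha/8}$.\qed

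\section{Balanced Independent Sets in \texorpdfstring{$H(r,n,p)$}{H(r,n,p)}}\label{sec:part}

In this section we prove Theorems~\ref{thm:stat-p}, \ref{thm:alg-p}, and~\ref{thm:hard-p}, in that order. Write $\alpha=\comppartite$, so that
\begin{equation}\label{eq:alpha}
\gamma_1\cdots\gamma_{r-1}\,\alpha^{r-1}=L.
\end{equation}

\subsection{Statistical Threshold}

Every $\gamma$-balanced $k$-set $S$ has $e(S)=\rho k$, where $\rho=\gamma_1\cdots\gamma_r\,k^{r-1}=(k/\statpartite)^{r-1}L$.

If $k\ge(1+\epsilon)\statpartite$, then $\rho\ge(1+\epsilon)L$. The expected number of $\gamma$-balanced independent $k$-sets is then at most $r!\,n^kb^{-\rho k}\le r!\,n^{-\epsilon k}\to0$.

If $k\le(1-\epsilon)\statpartite$, then $\rho\le(1-\epsilon)L$. Let $\cS$ consist of the sets that have exactly $\gamma_ik$ vertices in $V_i$ for each $i$. Given $T\subseteq S\in\cS$, put $x_i=|T\cap V_i|/(\gamma_ik)\in[0,1]$. Then
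\[e(T)=\rho k\prod_ix_i\le\rho k\min_ix_i\le\rho k\sum_i\gamma_ix_i=\rho|T|.\]
Also $\P[T\subseteq S']\le\prod_i(\gamma_ik/n)^{|T\cap V_i|}\le(k/n)^{|T|}$. By Lemma~\ref{lem:moment}, some member of $\cS$ is independent with probability at least $1-k^2n^{-\epsilon}\to1$.\qed

\subsection{Achievability Result}\label{sec:alg-p}

Let $k$ be the least feasible integer with $k\ge(1-\epsilon)\alpha$, so that $k=(1-\epsilon)\alpha+O(1)$. Put $k_i=\gamma_ik$, and note that $1\le k_1\le\dots\le k_r$.

\begin{algo}[Staged and bucketed greedy~\cite{DDKMS}]\label{alg:staged}
Initially all parts are unlocked. The algorithm is in \emph{stage $i$} when exactly $i-1$ parts are locked. It accepts a vertex if and only if the vertex is not blocked and lies in an unlocked part. When an acceptance in stage $i$ brings a part to $k_i$ accepted vertices, that part is locked.
\end{algo}

By induction, at the start of any round in stage $i$ the locked parts hold $k_1,\dots,k_{i-1}$ accepted vertices, and each unlocked part holds fewer than $k_i$. In particular, if all parts get locked, then the output is $\gamma$-balanced and has size $k$.

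Suppose instead that some part $V_j$ is never locked. Then fewer than $k$ of its vertices are accepted, and the others are blocked. A vertex of $V_j$ that is exposed in stage $i$ has cost at most
\begin{equation}\label{eq:stage}
k_1\cdots k_{i-1}\,k_i^{\,r-i}\le k_1\cdots k_{r-1}=(k/\alpha)^{r-1}L\le(1-\epsilon)L+O(1).
\end{equation}
The last step holds for $r=2$ because $L/\alpha=\gamma_1$, and for $r\ge3$ because $(1-\epsilon)^{r-1}<1-\epsilon$. By Corollary~\ref{cor:main}\ref{it:low} with $U=V_j$, summed over $j\in[r]$, the algorithm fails with probability at most $\exp(-\Omega(n^\epsilon))$.\qed

\subsection{Impossibility for Online Algorithms}

The following lemma is deterministic. It depends only on the order in which the vertices of the output were accepted.

\begin{lemma}\label{lem:last}
If the output $I$ is $\gamma$-balanced and $|I|\ge(1+\epsilon)\alpha$, then there are $i,j\in[r]$ such that at least $\epsilon\gamma_i\alpha/2$ vertices of $I\cap V_j$ have cost at least $\bigl(1+\frac{\epsilon}{4\gamma_i}\bigr)L$.
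\end{lemma}

\begin{proof}
Choose $\sigma$ with $|I\cap V_{\sigma(h)}|=\gamma_h|I|$ for all $h$, and give $V_{\sigma(h)}$ the quota $s_h=(1+\epsilon/2)\gamma_h\alpha$. Each part reaches its quota when its $\lceil s_h\rceil$th vertex is accepted. Let $V_j=V_{\sigma(i)}$ be the last part to do so.

Consider the accepted vertices of $V_j$ from the $\lceil s_i\rceil$th onwards. There are at least $\gamma_i|I|-s_i\ge\epsilon\gamma_i\alpha/2$ of them. Each arrives after all other parts have reached their quotas, so by~\eqref{eq:alpha} its cost is at least
\[
\prod_{h\ne i}s_h=\Bigl(1+\frac\epsilon2\Bigr)^{r-1}\frac{\gamma_r}{\gamma_i}\,L
\ge\Bigl(\frac{\gamma_r}{\gamma_i}+\frac{\epsilon(r-1)\gamma_r}{2\gamma_i}\Bigr)L
\ge\Bigl(1+\frac{\epsilon}{4\gamma_i}\Bigr)L.
\]
The last step uses $\gamma_r\ge\gamma_i$ and $(r-1)\gamma_r\ge(r-1)/r\ge1/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard-p}]
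Fix $i,j\in[r]$, and apply Corollary~\ref{cor:main}\ref{it:high} with $U=V_j$, $\theta=\epsilon/(4\gamma_i)$, and $\ell=\epsilon\gamma_i\alpha/2$. The conclusion of Lemma~\ref{lem:last} holds for this pair with probability at most $n^{-\theta\ell}=n^{-\epsilon^2\alpha/8}$. Summing over the $r^2$ pairs proves the theorem.
\end{proof}

\section{Future Queries}\label{sec:future}

The proofs of the main results are now complete. We end with an extension to the look-ahead model of~\cite{GKW}. Allow the algorithm, between the two steps of each round, to query the status of any further admissible sets. Call an admissible set \emph{foreseen} if it is revealed before its last vertex is selected. Let $\alpha$ be the computational threshold of the model, and note that $\alpha L=\Theta(L^{r/(r-1)})$.

\begin{proposition}
Fix $r,p,\gamma$ and $\epsilon>0$. There is $c>0$ such that the following holds in both models for $n$ sufficiently large. For every online algorithm with future queries, the probability that the output is a solution of size at least $(1+\epsilon)\alpha$ containing at most $c\alpha L$ foreseen sets is at most $rn^{-c\alpha}$.
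\end{proposition}

For $H_2(n,p)$ this is the constant-$p$ case of~\cite[Theorem~2.2]{GKW}, up to the values of the constants.

\begin{proof}
Let $\kappa=\epsilon/4$ for $H_r(n,p)$ and $\kappa=\epsilon\gamma_1/2$ for $H(r,n,p)$, and put $c=\kappa\epsilon/16$. Suppose that the event occurs. By the deterministic counts in Section~\ref{sec:hard-u} and Lemma~\ref{lem:last}, at least $\kappa\alpha$ accepted vertices of $U$ have cost at least $(1+\epsilon/4)L$, where $U$ is $[n]$ or one of the parts.

Let $d'(v)$ be the number of sets counted by $d(v)$ that are not foreseen. Distinct accepted vertices count disjoint families of subsets of the output. Hence at most $c\alpha L/(\epsilon L/8)=\kappa\alpha/2$ accepted vertices have $d(v)-d'(v)>\epsilon L/8$. Mark $v$ if it is accepted and $d'(v)\ge(1+\epsilon/8)L$. Then at least $\kappa\alpha/2$ vertices of $U$ are marked.

The sets counted by $d'(v_t)$ are determined by $\F_t$, which now includes the answers to earlier queries, and they are unrevealed when $v_t$ is selected. The proof of Lemma~\ref{lem:mark} therefore applies unchanged, with $q=n^{-1-\epsilon/8}$. It gives probability at most $n^{-(\epsilon/8)(\kappa\alpha/2)}=n^{-c\alpha}$ for each of the at most $r$ choices of $U$.
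\end{proof}

\begin{thebibliography}{99}

\bibitem{BE}
B.~Bollob\'as and P.~Erd\H{o}s.
Cliques in random graphs.
\emph{Math. Proc. Cambridge Philos. Soc.} 80 (1976), 419--427.

\bibitem{DDKMS}
A.~Dhawan, N.~U.~Dinh, E.~C.~\Kiz, N.~Maitra, and B.~A.~\c{S}ahin.
Algorithmic phase transition for large independent sets in dense hypergraphs.
arXiv:2605.05618, 2026.

\bibitem{DKM}
A.~Dhawan, E.~C.~\Kiz, and N.~Maitra.
Sharp online hardness for large balanced independent sets.
arXiv:2508.20785, 2025.

\bibitem{DKMMW}
A.~Dhawan, E.~C.~\Kiz, N.~Maitra, C.~Mao, and T.~L.~H.~Wee.
Half-optimal induced matchings in random graphs: online and low-degree algorithms.
arXiv:2610.40369, 2026.

\bibitem{DW}
A.~Dhawan and Y.~Wang.
The low-degree hardness of finding large independent sets in sparse random hypergraphs.
arXiv:2404.03842, 2024.

\bibitem{ER}
P.~Erd\H{o}s and A.~R\'enyi.
On the evolution of random graphs.
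\emph{Publ. Math. Inst. Hungar. Acad. Sci.} 5 (1960), 17--61.

\bibitem{GKW}
D.~Gamarnik, E.~C.~\Kiz, and L.~Warnke.
Optimal hardness of online algorithms for large independent sets.
arXiv:2504.11450, 2025.

\bibitem{GRS}
D.~Gamarnik, M.~Z.~R\'acz, and G.~Schoenbach.
Optimal hardness of online algorithms for large common induced subgraphs.
arXiv:2605.03893, 2026.

\bibitem{GS}
D.~Gamarnik and M.~Sudan.
Limits of local algorithms over sparse random graphs.
\emph{Ann. Probab.} 45 (2017), 2353--2376.

\bibitem{GM}
G.~R.~Grimmett and C.~J.~H.~McDiarmid.
On colouring random graphs.
\emph{Math. Proc. Cambridge Philos. Soc.} 77 (1975), 313--324.

\bibitem{Karp}
R.~M.~Karp.
The probabilistic analysis of some combinatorial search algorithms.
In \emph{Algorithms and Complexity: New Directions and Recent Results}, Academic Press, 1976, 1--19.

\bibitem{PW}
W.~Perkins and Y.~Wang.
On the hardness of finding balanced independent sets in random bipartite graphs.
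In \emph{Proc. ACM--SIAM Symposium on Discrete Algorithms (SODA)}, 2024.

\bibitem{RV}
M.~Rahman and B.~Vir\'ag.
Local algorithms for independent sets are half-optimal.
\emph{Ann. Probab.} 45 (2017), 1543--1577.

\bibitem{Wein}
A.~S.~Wein.
Optimal low-degree hardness of maximum independent set.
\emph{Math. Stat. Learn.} 4 (2022), 221--251.

\end{thebibliography}

\end{document}
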